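\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Short Proof of the Maximum Principle for Stochastic Closed-Loop Stackelberg Games under a Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We give a self-contained proof of the maximum principle of Bensoussan, Chen and Sethi for the leader of a stochastic Stackelberg game with memoryless closed-loop information. One separation of convex cones produces both the adjoint processes and the minimum condition. We assume continuously differentiable coefficients, unique solvability of the leader's state equation, and a local stability condition. The original statement lists no stability condition, and an example shows that it is false without one. We verify ours for Lipschitz systems with costs of quadratic growth when the system is monotone or the horizon is short, and for linear quadratic games with the usual sign conditions. The Hamiltonian is minimized over the values and slopes that admissible strategies can attain, with slopes in a given bounded set.

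\section{Introduction}

In the model of competition proposed by von Stackelberg \cite{St}, one player commits to a policy and the other responds optimally to it. In a differential game the outcome depends on what the first player, the leader, may observe. We consider memoryless closed-loop information: the leader announces a random field $u(t,x)$ for the whole horizon, to be evaluated at the current state.

The follower's adjoint equation then contains $\partial_xu$, so the leader's problem involves both the strategy and its slope. For deterministic games, Papavassilopoulos and Cruz \cite{PC} showed that the two can be treated as independent controls. Bensoussan, Chen and Sethi \cite[Theorem 4.1]{BCS} extended this to stochastic games, where the leader controls a coupled forward-backward stochastic differential equation (FBSDE). After this reduction they quote the maximum principle for FBSDEs from Shi and Wu \cite{SW} or Yong \cite{Y}, and that is where the work lies. The approach of \cite{SW} estimates the response of a monotone FBSDE to a spike variation, compares it with a variational equation, and obtains the adjoint processes from the existence theory for coupled FBSDEs \cite{PW}. The approach of \cite{Y} combines spike variations with Ekeland's principle. Zhang and Zhang \cite{ZZ} make a similar reduction for games with convex control constraints. Hu, Ji and Xue \cite{HJX} develop the spike variation method for FBSDEs under abstract hypotheses, which include solvability of an adjoint equation.

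In this paper we prove the theorem directly. We write the state equation as a fixed point equation for its Picard map and penalize the residual. The state can then be varied freely, and the control can be switched rapidly while the state is held fixed. The resulting variations form a convex cone. Separation gives a multiplier, and the adjoint processes are its integrals. There is no variational equation, no remainder estimate and no use of Ekeland's principle. No existence theorem is needed for the adjoint system. The tools are It\^o's formula, martingale representation, dominated convergence and the Hahn--Banach theorem.

Two points in the statement of \cite{BCS} have to be made precise. First, it assumes only unique solvability of the state equations and leaves the hypotheses of the quoted results implicit. Unique solvability and smoothness are not enough (Section \ref{degenerate}). We therefore state a stability condition, (A3). We prove that it holds in the monotone setting, and that the only consequence of it that we use is necessary for the conclusion (Remark \ref{sharp}). Second, if strategies must take all their values in a set $U$, some slopes may be unattainable, and the minimum condition can fail for them (Remark \ref{slopes}). This causes no restriction when $U$ lies in the closure of its interior.

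The ingredients of the method are known. Exact penalization under a calmness condition is due to Clarke \cite{C}, and convexification by rapid switching is classical \cite{G}. Ioffe \cite{I2}, \cite[Section 8.3]{I1} derives deterministic maximum principles from penalization or metric regularity together with relaxation. Stochastic adjoint processes are treated as multipliers by Bismut \cite{B} and by Backhoff and Silva \cite{BS}. The closest work in method is that of Jourani and Silva \cite{JS}, who obtain multipliers from calmness and G\^ateaux differentiability and apply them to stochastic control. Our contribution is to apply these ideas to the Picard residual of the leader's FBSDE, where they give the global minimum condition with very little computation.

Section 2 formulates the problem, and Section 3 proves the maximum principle. Section 4 verifies the stability condition for monotone, short-horizon and linear quadratic games, and gives the counterexample.

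\section{Problem formulation and assumptions}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\cF_t\}$. Processes and random fields are taken to be predictable, and terminal data to be $\cF_T$-measurable. We write $\cM^2$ for the processes with $E\int_0^T|\psi|^2dt<\infty$, $\cS^2$ for the continuous processes with $E\sup_t|\psi(t)|^2<\infty$, and $L^2$ for $L^2(\cF_T)$. The natural Hilbert norms are all denoted by $\|\cdot\|$.

The state satisfies
\[
dx=f(t,x,u,v)\,dt+\sigma(t,x)\,dW,\qquad x(0)=x_0\in\R^n .
\]
The leader ($i=1$) chooses $u\in U\subset\R^{m_1}$ and the follower ($i=2$) chooses $v\in V\subset\R^{m_2}$. Player $i$ minimizes $J_i=E[\int_0^Tg_i(t,x,u,v)\,dt+G_i(x(T))]$. The leader's strategy space $\cU$ consists of the $U$-valued random fields $u(t,x)$ that are $C^1$ in $x$ with $\partial_xu$ bounded. A common bound on $\partial_xu$ may also be prescribed.

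As in \cite{BCS}, the follower's Hamiltonian $H_2=\langle p_2,f\rangle+\langle q_2,\sigma\rangle+g_2$ is supposed to be minimized at $v=\varphi(t,x,u,p_2)$. For $\theta=(x,p_2,q_2)$ and $a=(u_1,u_2)\in U\times\R^{m_1\times n}$, put
\[
b(t,\theta,a)=f,\qquad h(t,\theta,a)=\partial_xH_2+u_2^\top\partial_uH_2,\qquad g(t,\theta,a)=g_1,
\]
with the right sides evaluated at $u=u_1$ and $v=\varphi(t,x,u_1,p_2)$. Put also $\Gamma=\partial_xG_2$. The leader's problem, (4.15)--(4.16) in \cite{BCS}, is
\begin{equation}\label{cost}
\min_{u\in\cU}\ J_1(u)=E\Big[\int_0^Tg(t,\theta,a)\,dt+G_1(x(T))\Big]
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,\theta,a)\,dt+\sigma(t,x)\,dW,& x(0)&=x_0,\\
dp_2&=-h(t,\theta,a)\,dt+q_2\,dW,& p_2(T)&=\Gamma(x(T)),
\end{aligned}\right.
\end{equation}
where $a(t)=(u,\partial_xu)(t,x(t))$. Our first two assumptions give meaning to this problem and to its adjoint equation.

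\medskip
\noindent\textbf{(A1)} For each $u\in\cU$, system \eqref{state} has a unique solution in $\cS^2\times\cS^2\times\cM^2$. The strategy $u^*$ is optimal, with solution $\theta^*$ and $a^*(t)=(u_1^*,u_2^*)(t)=(u^*,\partial_xu^*)(t,x^*(t))$. Along this solution $b,h,\sigma$ are square integrable and $g,G_1$ are integrable.

\medskip
\noindent\textbf{(A2)} The function $\Phi=(b,h,\sigma,g)$ is continuous in $(\theta,a)$ and $C^1$ in $\theta$. The functions $\Gamma$ and $G_1$ are $C^1$.

\medskip
\noindent\textbf{Controls.} Following \cite{BCS}, fix a bounded set $D\subset\R^{m_1\times n}$ containing the values of $u_2^*$. If a bound on $\partial_xu$ is prescribed, let $D$ be the corresponding ball. Let $\cA$ be the set of $U\times D$-valued processes of the form $a(t)=(u,\partial_xu)(t,0)$ with $u\in\cU$. Translating the $x$-argument of a strategy by a process gives another strategy, so $a^*\in\cA$. Finitely many elements of $\cA$ can be pasted together along predictable sets.

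Let $\Lambda\subset U\times D$ be the set of constant elements of $\cA$, which we call the \emph{attainable pairs}. Freezing $(t,\omega)$ in a strategy shows that every $a\in\cA$ takes values in $\Lambda$. The strategies $u_1+\epsilon u_2x/\sqrt{\epsilon^2+|x|^2}$, with $\epsilon>0$ small, show that
\begin{equation}\label{interior}
(\operatorname{int}U)\times D\subset\Lambda .
\end{equation}

\noindent\textbf{The residual.} Let $\cH=\cM^2\times L^2$, with elements $z=(\theta,\zeta)$. Here $\theta=(x,p_2,q_2)$ is any square integrable process, and the random vector $\zeta$ stands in for $x(T)$. Call $(z,a)\in\cH\times\cA$ a \emph{trial pair} if $b,h,\sigma,\Gamma(\zeta)$ are square integrable along it and $g,G_1(\zeta)$ are integrable. Integration and martingale representation then give a unique $\bar\theta=(\bar x,\bar p,\bar q)\in\cS^2\times\cS^2\times\cM^2$ with
\begin{equation}\label{picard}
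\left\{\begin{aligned}
d\bar x&=b(t,\theta,a)\,dt+\sigma(t,x)\,dW,& \bar x(0)&=x_0,\\
d\bar p&=-h(t,\theta,a)\,dt+\bar q\,dW,& \bar p(T)&=\Gamma(\zeta).
\end{aligned}\right.
\end{equation}
This is one Picard iteration. Define
\[
\cR(z,a)=(\bar\theta,\bar x(T))-z,\qquad J(z,a)=E\Big[\int_0^Tg(t,\theta,a)\,dt+G_1(\zeta)\Big].
\]
Call a trial pair \emph{exact} if $\cR(z,a)=0$, that is, if $\theta$ solves \eqref{state} with the process $a$ and $\zeta=x(T)$. With $z^*=(\theta^*,x^*(T))$, the pair $(z^*,a^*)$ is exact. The stability condition says that an approximate solution can be corrected at a cost proportional to its residual.

\medskip
\noindent\textbf{(A3)} There are $K,\delta>0$ such that, for each trial pair with
\begin{equation}\label{near}
\|z-z^*\|+\|a-a^*\|+\|\cR(z,a)\|<\delta,
\end{equation}
some exact pair $(z',a')$ satisfies $J(z',a')\le J(z,a)+K\|\cR(z,a)\|$.

\section{The maximum principle for closed-loop games}

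We first remove the state equation from the leader's problem. Let $(z',a')$ be exact, and write $a'(t)=(u,\partial_xu)(t,0)$ with $u\in\cU$. The strategy $u'(t,x)=u(t,x-x'(t))$ has value and slope $a'$ along $x'$. By uniqueness its state is $\theta'$, so $J(z',a')=J_1(u')\ge J(z^*,a^*)$. Hence (A3) gives, for all trial pairs satisfying \eqref{near},
\begin{equation}\label{penalty}
\Psi(z,a):=\big(J(z,a)-J(z^*,a^*),\ \cR(z,a)\big)\in\cC,
\end{equation}
where $\cC=\{(s,r)\in\R\times\cH:\ s+K\|r\|\ge0\}$. Note that $\Psi(z^*,a^*)=0$, and that $\cC$ is a closed cone whose complement is convex.

The leader's Hamiltonian is
\[
H_1(t,a,\theta,y,p_1,q_1)=\langle p_1,b(t,\theta,a)\rangle+\langle q_1,\sigma(t,x)\rangle-\langle y,h(t,\theta,a)\rangle+g(t,\theta,a).
\]

\begin{thm}\label{main}
Assume {\rm(A1)--(A3)}. Then there is $(y,p_1,q_1)\in\cS^2\times\cS^2\times\cM^2$ such that
\begin{equation}\label{adjoint}
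\left\{\begin{aligned}
dy&=-\partial_{p_2}H_1\,dt-\partial_{q_2}H_1\,dW,\\
dp_1&=-\partial_xH_1\,dt+q_1\,dW,\\
y(0)&=0,\qquad p_1(T)=\partial_xG_1(x^*(T))-\partial_x^2G_2(x^*(T))\,y(T),
\end{aligned}\right.
\end{equation}
with the derivatives of $H_1$ taken at $(t,a^*,\theta^*,y,p_1,q_1)$, and, for almost every $(t,\omega)$,
\begin{equation}\label{minimum}
(u^*,\partial_xu^*)(t,x^*(t))\in\operatorname*{arg\,min}_{a\in\Lambda}H_1(t,a,\theta^*(t),y(t),p_1(t),q_1(t)).
\end{equation}
If $U$ lies in the closure of its interior, for instance if $U=\R^{m_1}$, then \eqref{minimum} holds with $U\times D$ in place of $\Lambda$.
\end{thm}

\begin{proof}
We use only variations that change the coefficients by bounded amounts. For $a\in\cA$, define the finite quantities
\begin{align*}
\kappa(t)&=1+\max_{|e|\le1}|\partial_\theta\Phi(t,\theta^*(t)+e,a^*(t))|,\\
\kappa_T&=1+\max_{|e|\le1}|\partial_x(\Gamma,G_1)(x^*(T)+e)|,\\
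\rho_a(t)&=|a(t)-a^*(t)|+\max_{|e|\le1}|\Phi(t,\theta^*(t)+e,a(t))-\Phi(t,\theta^*(t)+e,a^*(t))|.
\end{align*}
Call $\xi=(\xi(\cdot),\xi_T)\in\cH$ a \emph{test direction} if $\kappa(\cdot)\xi(\cdot)$ and $\kappa_T\xi_T$ are bounded. Call $a\in\cA$ a \emph{test control} if $\rho_a$ is bounded.

\medskip
\emph{Step 1: variations.} Fix a test direction $\xi$, test controls $a_1,\dots,a_k$ and numbers $\lambda_1,\dots,\lambda_k\ge0$. For small $\epsilon>0$, the point $z^\epsilon=z^*+\epsilon\xi$ forms a trial pair with every test control. Put
\[
\Psi_\epsilon=\Psi(z^\epsilon,a^*)+\epsilon\sum_i\lambda_i\big[\Psi(z^\epsilon,a_i)-\Psi(z^\epsilon,a^*)\big].
\]
The solution of \eqref{picard} is a continuous affine function of its square integrable data. So by bounded convergence, $\Psi(z^\epsilon,a^*)/\epsilon$ has a limit $\Psi'\xi$ that is linear in $\xi$, and $\Psi(z^\epsilon,a_i)\to\Psi(z^*,a_i)$. We claim that
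\begin{equation}\label{cone}
\lim_{\epsilon\downarrow0}\frac{\Psi_\epsilon}{\epsilon}=\Psi'\xi+\sum_i\lambda_i\Psi(z^*,a_i)\in\cC .
\end{equation}
It is enough to show that $\Psi_\epsilon\in\cC$ for each small $\epsilon$.

Choose disjoint intervals $I_i\subset[0,1)$ of lengths $\epsilon\lambda_i$. Let $\chi_i^N(t)$ be $1$ if the fractional part of $Nt$ lies in $I_i$, and $0$ otherwise. By periodicity, $\chi_i^N\to\epsilon\lambda_i$ weakly in $L^2(0,T)$ as $N\to\infty$. Let $a^N$ equal $a_i$ where $\chi_i^N=1$, and $a^*$ elsewhere. Then
\[
\Delta^N(t):=\sum_i\int_0^t(\chi_i^N-\epsilon\lambda_i)\big[\Phi(s,\theta^\epsilon,a_i)-\Phi(s,\theta^\epsilon,a^*)\big]ds
\]
is uniformly bounded and tends to $0$ for each $(t,\omega)$. Its $\sigma$-component vanishes, because $\sigma$ contains no control. The components of $\Psi(z^\epsilon,a^N)-\Psi_\epsilon$ are therefore
\[
E\Delta_g^N(T),\qquad \Delta_b^N(t),\qquad E[\Delta_h^N(T)\,|\,\cF_t]-\Delta_h^N(t),\qquad \Delta_b^N(T),
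\]
and the integrand in the martingale representation of $\Delta_h^N(T)$. All of them tend to $0$ in norm. Moreover $\Psi_\epsilon=O(\epsilon)$ and $\|a^N-a^*\|^2\to\epsilon\sum_i\lambda_i\|a_i-a^*\|^2$. So for each small $\epsilon$, the pair $(z^\epsilon,a^N)$ satisfies \eqref{near} when $N$ is large. Letting $N\to\infty$ in \eqref{penalty} gives $\Psi_\epsilon\in\cC$.

\medskip
\emph{Step 2: separation.} The vectors in \eqref{cone} form a convex cone. It is disjoint from the complement of $\cC$, which is an open convex cone containing $(-1,0)$. By the Hahn--Banach theorem, some continuous linear functional is nonnegative on the first cone and negative on the second. After scaling, it is $(s,r)\mapsto s+\langle\nu,r\rangle$ for some $\nu=(\nu(\cdot),\nu_T)\in\cH$. Thus $\cL=J+\langle\nu,\cR\rangle$ satisfies
\begin{equation}\label{lagrange}
\frac{d}{d\epsilon}\cL(z^*+\epsilon\xi,a^*)\Big|_{\epsilon=0}\ge0,\qquad \cL(z^*,a)\ge\cL(z^*,a^*)
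\end{equation}
for all test directions $\xi$ and test controls $a$.

\medskip
\emph{Step 3: the adjoint processes.} Write $\nu(t)=(\nu_x,\nu_p,\nu_q)(t)$. Define $(y,p_1,q_1)\in\cS^2\times\cS^2\times\cM^2$, by integration and martingale representation, through
\[
dy=-\nu_p\,dt-\nu_q\,dW,\quad y(0)=0;\qquad dp_1=-\nu_x\,dt+q_1\,dW,\quad p_1(T)=\nu_T .
\]
For any trial pair, It\^o's formula and \eqref{picard} give
\begin{align*}
E\langle\nu_T,\bar x(T)\rangle+E\int_0^T\langle\nu_x,\bar x\rangle\,dt&=\langle p_1(0),x_0\rangle+E\int_0^T\big(\langle p_1,b\rangle+\langle q_1,\sigma\rangle\big)dt,\\
E\int_0^T\big(\langle\nu_p,\bar p\rangle+\langle\nu_q,\bar q\rangle\big)dt&=-E\langle y(T),\Gamma(\zeta)\rangle-E\int_0^T\langle y,h\rangle\,dt .
\end{align*}
Adding these and suppressing $(y,p_1,q_1)$ in $H_1$, we obtain
\begin{equation}\label{formula}
\begin{split}
\cL(z,a)={}&\langle p_1(0),x_0\rangle+E\int_0^T\big[H_1(t,a,\theta)-\langle\nu(t),\theta\rangle\big]dt\\
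&+E\big[G_1(\zeta)-\langle y(T),\Gamma(\zeta)\rangle-\langle\nu_T,\zeta\rangle\big].
\end{split}
\end{equation}
By dominated convergence, the first inequality in \eqref{lagrange} reads
\[
E\int_0^T\langle w(t),\xi(t)\rangle\,dt+E\langle w_T,\xi_T\rangle\ge0,
\]
where
\[
w(t)=\partial_\theta H_1(t,a^*,\theta^*)-\nu(t),\qquad w_T=\partial_xG_1(x^*(T))-\partial_x^2G_2(x^*(T))y(T)-\nu_T .
\]
Take $\xi(t)=-w(t)/[\kappa(t)(1+|w(t)|)]$ and $\xi_T=-w_T/[\kappa_T(1+|w_T|)]$. This forces $w=0$ and $w_T=0$, which is \eqref{adjoint}.

Next fix $\alpha\in\Lambda$ and $j\ge1$. Let $a$ equal $\alpha$ on the predictable set
\[
\{H_1(t,\alpha,\theta^*)<H_1(t,a^*,\theta^*)\}\cap\{\rho_\alpha\le j\},
\]
and $a^*$ elsewhere. This is a test control, so \eqref{formula} and the second inequality in \eqref{lagrange} show that the set is null. Let $j\to\infty$, and let $\alpha$ run through a countable dense subset of $\Lambda$. Since $H_1$ is continuous in $a$, we get \eqref{minimum}. The last assertion follows from \eqref{interior} and the same continuity.
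\end{proof}

\begin{rem}\label{sharp}
Assumption (A3) was used only to obtain \eqref{cone}, and the proof also gives $\partial_\theta H_1\in\cM^2$. Conversely, suppose that \eqref{adjoint} and \eqref{minimum} hold with $\partial_\theta H_1\in\cM^2$, and set $\nu=(\partial_\theta H_1,p_1(T))$. Then \eqref{formula} gives \eqref{lagrange}, and the Cauchy--Schwarz inequality gives \eqref{cone} for any $K\ge\|\nu\|$. So under (A1) and (A2), the maximum principle holds with square integrable adjoint coefficients if and only if \eqref{cone} holds for some $K$.
\end{rem}

\begin{rem}\label{slopes}
The reduction in \cite{BCS} uses the affine strategies $u_1(t)+u_2(t)(x-x'(t))$, which in general lie in $U$ only along the trajectory $x'$. If they are regarded as admissible, let $\cA$ consist of all $U\times D$-valued processes and use them as $u'$ above. The same proof then gives the minimum over $U\times D$ for every $U$.

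If they are not admissible, that conclusion can fail. Take a scalar game with $U=\{0\}$, $V=\R$, $D=[-1,1]$, $f=u+v$, $\sigma=g_1=0$, $g_2=v^2/2$ and $G_1=G_2=x$. Then $p_1=p_2=1$ and $y(t)=t$, so $H_1=-1-tu_2$ is not minimized at $u_2^*=0$.
\end{rem}

\begin{rem}
Prescribing the bound $\partial_xu=0$ gives $\Lambda=U\times\{0\}$. Theorem \ref{main} then becomes the open-loop maximum principle of \cite[Section 3]{BCS}, under (A1)--(A3) and for arbitrary $U$.
\end{rem}

\section{Stackelberg games with Lipschitz coefficients}

We now verify (A3) in the standard settings, and then show that it cannot be omitted.

\subsection{The monotone and short-horizon cases}

Fix a control or a strategy in \eqref{state}, so that the coefficients become functions of $(\omega,t,\theta)$, and write $\cR(z)$ for the residual of this system. Suppose that $b,h,\sigma,\Gamma$ are $L$-Lipschitz in the state variables and square integrable along one, hence every, element of $\cH$. Let hats denote differences between the values at two points $\theta$. We call the system \emph{monotone} if, for some constant matrix $M$ with $|M|\le L$, the quantities
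\[
m=\langle\hat h,M\hat x\rangle-\langle\hat p_2,M\hat b\rangle-\langle\hat q_2,M\hat\sigma\rangle,\qquad m_T=\langle\hat\Gamma,M\hat x\rangle
\]
are always nonnegative and one of the following holds identically:
\[
\text{(i)}\ \ |\hat b|^2\le L(|\hat x|^2+m);\qquad\qquad\text{(ii)}\ \ |\hat x|^2\le Lm\ \text{ and }\ |\hat x|^2\le Lm_T .
\]
This includes the monotonicity condition of Peng and Wu \cite{PW}, which is the setting of \cite{SW}. Indeed, that condition gives $m\ge\beta_1|M\hat x|^2+\beta_2|M^\top\hat p_2|^2$ and $m_T\ge\mu_1|M\hat x|^2$, with $M$ invertible and with nonnegative constants such that $\beta_1+\beta_2>0$ and $\mu_1+\beta_2>0$. After enlarging $L$, we have (i) if $\beta_2>0$ and (ii) otherwise. The next lemma is the usual energy estimate for such systems, written in terms of the residual.

\begin{lem}\label{estimate}
Let the system be $L$-Lipschitz as above, and suppose that it is monotone or that $T$ is small enough in terms of $L$. If $\theta'$ is a solution and $z'=(\theta',x'(T))$, then $\|z-z'\|\le c\|\cR(z)\|$ for all $z\in\cH$, where $c$ depends only on $L$ and $T$.
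\end{lem}

\begin{proof}
Let $r=\|\cR(z)\|$. The Picard iterate $\bar\theta$ of $z$ solves the same FBSDE as $\theta'$, up to the additive errors $b(\theta)-b(\bar\theta)$, $h(\theta)-h(\bar\theta)$, $\sigma(x)-\sigma(\bar x)$ and $\Gamma(\zeta)-\Gamma(\bar x(T))$. Each has norm at most $Lr$. Let hats refer to $\bar\theta$ and $\theta'$, and put
\[
X=\|\hat x\|^2+E|\hat x(T)|^2,\qquad e^2=X+\|\hat p_2\|^2+\|\hat q_2\|^2,\qquad \mu=E\Big[\int_0^Tm\,dt+m_T\Big].
\]
It\^o's formula for $\exp(\beta t)|\hat p_2|^2$, with $\beta$ large in terms of $L$, gives $e^2\le c(X+r^2)$.

In the monotone case, It\^o's formula for $\langle\hat p_2,M\hat x\rangle$ gives $\mu\le cre$. Also $X\le c(\mu+r^2)$. This is immediate under (ii), and under (i) it follows from the forward equation and Gronwall's inequality. Hence $e^2\le c(re+r^2)$.

In the short-horizon case, the forward equation gives $X\le c(Te^2+r^2)$. Hence $e^2\le c(Te^2+r^2)$, with $c$ independent of $T\le1$.

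In both cases $e\le cr$, and $\|z-z'\|\le r+e$.
\end{proof}

\begin{prop}\label{verify}
Assume {\rm(A1)}, {\rm(A2)}, $u_1^*\in\cM^2$, and
\[
|\partial_\theta g|\le L(1+|\theta|+|u_1|),\qquad|\partial_xG_1|\le L(1+|x|).
\]
Suppose that for each $a\in\cA\cap\cM^2$, system \eqref{state} has a solution and satisfies the hypotheses of Lemma \ref{estimate}, with $L$ independent of $a$. Then {\rm(A3)} holds.
\end{prop}

\begin{proof}
Given a trial pair satisfying \eqref{near} with $\delta=1$, take $a'=a$ and let $z'$ be the solution for this control. By Lemma \ref{estimate}, $\|z-z'\|\le c\|\cR(z,a)\|$. Thus $z$, $z'$ and $a$ stay in fixed bounded sets, and
\[
|J(z',a)-J(z,a)|\le c\,(1+\|z\|+\|z'\|+\|a\|)\,\|z-z'\|\le K\|\cR(z,a)\|.\qedhere
\]
\end{proof}

The solvability for each control $a$ required here is also assumed in \cite[Section 4.2]{BCS}.

\subsection{The linear quadratic case}

Let $d=1$, $U=\R^{m_1}$, $V=\R^{m_2}$, $f=Ax+B_1u+B_2v$, $\sigma=Cx$, and
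\[
2g_1=\langle Q_1x,x\rangle+\langle R_1u,u\rangle,\qquad 2g_2=\langle Q_2x,x\rangle+\langle R_2v,v\rangle,\qquad 2G_i=\langle S_ix,x\rangle .
\]
The matrices are bounded and may be random. The weights are symmetric, with $Q_i,S_i\ge0$ and $R_i$ uniformly positive. Assume (A1). Then $u_1^*\in\cM^2$ and (A2) holds. We check (A3) for every horizon.

Given a trial pair $(z,a)$ satisfying \eqref{near} with $\delta=1$, use the strategy $u(t,\tilde x)=u_1(t)+u_2(t)(\tilde x-x(t))$. The resulting closed-loop system has residual $\cR(z,a)$ at $z$. With $\Sigma=B_2R_2^{-1}B_2^\top$, its coefficients satisfy
\[
\hat b=(A+B_1u_2)\hat x-\Sigma\hat p_2,\qquad \hat h=(A+B_1u_2)^\top\hat p_2+C^\top\hat q_2+Q_2\hat x .
\]
For $M=I$ we get $m=\langle Q_2\hat x,\hat x\rangle+\langle\Sigma\hat p_2,\hat p_2\rangle$ and $m_T=\langle S_2\hat x,\hat x\rangle$. Since $|\Sigma\hat p_2|^2\le|\Sigma|\,m$, condition (i) holds uniformly in $a$.

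Let $z'$ be the solution for this strategy, and let $a'(t)=(u(t,x'(t)),u_2(t))$. The pair $(z',a')$ is exact, and Lemma \ref{estimate} gives $\|z-z'\|+\|a-a'\|\le c\|\cR(z,a)\|$. As $J$ is Lipschitz on bounded sets, (A3) follows. Theorem \ref{main} now yields
\[
u_1^*=-R_1^{-1}B_1^\top p_1,\qquad u_2^*\in\operatorname*{arg\,max}_{u_2\in D}\,\langle B_1u_2y,p_2\rangle .
\]
In dimension one, with $D$ a symmetric interval, this is the bang-bang rule of \cite[Section 5.2]{BCS}.

\subsection{A degenerate case}\label{degenerate}

\begin{prop}
Theorem \ref{main} is false without {\rm(A3)}, even if \eqref{state} has smooth Lipschitz coefficients and a unique solution for every control, and the follower's optimal response is unique.
\end{prop}

\begin{proof}
Take a scalar game with $U=V=\R$, $T=1$, $x_0=0$, and
\[
f=v,\qquad\sigma=0,\qquad g_1=\tfrac12u^2,\qquad G_1=x,\qquad g_2=\tfrac12v^2,\qquad G_2=\cos x .
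\]
We have $J_2\ge E[\frac12x(1)^2+\cos x(1)]\ge1$, and $J_2=1$ only for the control process $v=0$. For every strategy or control of the leader, \eqref{state} reads
\[
dx=-p_2\,dt,\qquad dp_2=q_2\,dW,\qquad x(0)=0,\qquad p_2(1)=-\sin x(1).
\]
Since $p_2$ is a martingale, $\|x(1)\|\le\|p_2(1)\|=\|\sin x(1)\|$. So $x(1)=0$, and zero is the only solution. Thus (A1) and (A2) hold with $u^*=0$.

Here $H_1=-p_1p_2+\frac12u_1^2$, and \eqref{adjoint} becomes
\[
dy=p_1\,dt,\qquad dp_1=q_1\,dW,\qquad y(0)=0,\qquad p_1(1)=1+y(1).
\]
A square integrable solution would satisfy $Ey(1)=Ep_1(1)=1+Ey(1)$, which is impossible.
\end{proof}

\end{document}
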